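# Sharp Error Bounds for Time-Limited Balanced Truncation of Symmetric Single-Input Single-Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-limited balanced truncation (TLBT) approximates a linear system on an interval $[0,T]$. Redmann and Kürschner expressed its $\mathcal H_2$-type error through the truncated singular values and a remainder, which they show to be negligible for long horizons. We remove the remainder for stable state-space symmetric systems with one input and one output. For every horizon and every reduced order $r$, the squared error is at most an absolute constant times $\log(1+r)$ times the first term of their formula. For the same systems, the induced $L^2$ error is at most an absolute constant times $r^{1/3}$ times the sum of the truncated singular values. Examples show that both orders of growth are optimal and that the first bound fails without symmetry.

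## 1 Introduction

Consider a minimal system
$$\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t)$$
with a Hurwitz matrix $A\in\mathbb R^{n\times n}$, and fix $T>0$. TLBT, due to Gawronski and Juang [6], uses coordinates in which the Gramians
$$P_T=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad Q_T=\int_0^Te^{A^\top t}C^\top Ce^{At}dt$$
both equal $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. All matrices are partitioned after the first $r$ states, $1\le r<n$. In particular, $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. The reduced model is $(A_{11},B_1,C_1)$, with output $y_r$. With $h(t)=Ce^{At}B$ and $h_r(t)=C_1e^{A_{11}t}B_1$, we measure its error by
$$\epsilon:=\|h-h_r\|_{L^2(0,T)},\qquad \Gamma:=\sup_{u\ne0}\frac{\|y-y_r\|_{L^2(0,T)}}{\|u\|_{L^2(0,T)}}.$$
We compare these errors with
$$\Theta:=\operatorname{tr}(\Sigma_2B_2B_2^\top),\qquad \tau:=\sigma_{r+1}+\dots+\sigma_n .$$

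For $T=\infty$ one has $\Gamma\le2\tau$ [7], with equality for symmetric single-input single-output (SISO) systems [9]. In that setting $\Theta$ appears in Kabamba's work on balanced gains [8] and in the $\mathcal H_2$ error formula of [1].

For finite $T$, Redmann and Kürschner [16] proved $\max_{[0,T]}\|y-y_r\|_2\le\epsilon\|u\|_{L^2(0,T)}$ and, under a spectral condition on $A_{11}$,
$$\epsilon^2=\Theta+2\operatorname{tr}(\Sigma_2P_{M,2}A_{21}^\top)+\mathcal R .\tag{1}$$
Here $P_{M,2}$ is a block of a mixed Gramian, and $\mathcal R$ consists of four terms without a factor $\Sigma_2$. They infer from (1) that small truncated singular values give a small error once $T$ is large enough for $\mathcal R$ to be neglected. A discrete-time analogue is given in [5]. Redmann [15] later proved
$$\Gamma\le2c_T\tau,\qquad c_T=\exp\Big(\tfrac T2\max\big\{\|Ce^{AT}Q_T^{-1/2}\|_2^2,\ \|B^\top e^{A^\top T}P_T^{-1/2}\|_2^2\big\}\Big).\tag{2}$$
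The factor $c_T$ tends to $1$ as $T\to\infty$. On short horizons it approaches $e^{n^2/2}$ for the symmetric systems of Section 4.

This paper determines the worst-case order of both errors for symmetric SISO systems, that is, under the assumption
$$A=A^\top\prec0,\qquad C^\top=B\in\mathbb R^n.\tag{S}$$
Up to a change of coordinates, these are the systems whose impulse response is a positive combination of decaying real exponentials. We prove
$$\epsilon^2\lesssim\log(1+r)\,\Theta,\qquad\Gamma\lesssim r^{1/3}\tau .$$
Throughout, $\lesssim$ and $\asymp$ hide absolute constants only. Thus, under (S), all terms of (1) but the first can be dropped at a logarithmic cost, and $c_T$ can be replaced by a multiple of $r^{1/3}$. No condition is placed on $T$, on $n$, on the size of the eigenvalues of $A$, or on gaps between singular values.

Section 2 proves the bounds and Section 3 discusses their use. Section 4 shows that $\log(1+r)$ and $r^{1/3}$ cannot be improved.

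## 2 Error Bounds for Symmetric Systems

Assume (S). Then $P_T=Q_T$, so an orthogonal transformation balances the system and preserves (S). In balanced coordinates put
$$L=-A,\qquad f(t)=e^{At}B,\qquad F=f(T),\qquad b_k=f_k(0),\qquad d_k=f_k(T).$$
The Lyapunov equation $L\Sigma+\Sigma L=BB^\top-FF^\top$ gives
$$0\prec L=M_B-M_F,\qquad M_B=\Big(\frac{b_jb_k}{\sigma_j+\sigma_k}\Big)_{j,k},\qquad M_F=\Big(\frac{d_jd_k}{\sigma_j+\sigma_k}\Big)_{j,k}.\tag{3}$$
Both matrices are positive semidefinite, and $|d_k|<|b_k|$. We choose the signs of the states so that $b_k>0$. Note that $\Theta=\sum_{k>r}\sigma_kb_k^2$.

**Lemma 2.1.** *The $\sigma_k$ are distinct, and $(-1)^{k-1}d_k>0$.*

*Proof.* By minimality, $L$ has simple eigenvalues $0<\lambda_1<\dots<\lambda_n$, and $B$ has entries $\theta_j>0$ in a suitable orthonormal eigenbasis. In this basis
$$P_T=\Big(\theta_i\theta_j\int_0^Te^{-(\lambda_i+\lambda_j)t}dt\Big)_{i,j}.\tag{4}$$
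For ordered arguments, $\det(e^{-\lambda_it_l})$ has a strict sign depending only on its size. The continuous Cauchy–Binet formula therefore shows that all minors of (4) are positive. By the Gantmacher–Krein theorem [13, Ch. 5], such a matrix has simple eigenvalues, and its $k$th eigenvector $(u_j)$ has exactly $k-1$ sign changes.

We use Descartes' rule for exponential sums and Laplace integrals [14, Part V]: the number of real zeros is at most the number of sign changes of the coefficients or of the density. First, $f_k(t)=\sum_ju_j\theta_je^{-\lambda_jt}$ has at most $k-1$ real zeros. Second, $\int_0^Te^{-\lambda t}f_k(t)dt$ equals $\sigma_ku_j/\theta_j$ at $\lambda=\lambda_j$, so it has at least $k-1$ zeros. Hence $f_k$ changes sign exactly $k-1$ times in $(0,T)$ and has no other zero. ∎

We pass to the frequency domain. Let $q(s)=B-e^{-sT}F$, with upper block $q_1$, and
$$E(s)=q^\top(s+L)^{-1}q-q_1^\top(s+L_{11})^{-1}q_1 .$$
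All terms containing $F$ are delayed by at least $T$. So $E$ is the Laplace transform of a real function in $L^1\cap L^2$ that equals $h-h_r$ on $[0,T)$. Causality and Plancherel's theorem give
$$\epsilon^2\le\frac1\pi\int_0^\infty|E(i\omega)|^2d\omega,\qquad\Gamma\le\sup_{\omega>0}|E(i\omega)|.\tag{5}$$

For $\omega>0$ define
$$\hat f=\int_0^Te^{-i\omega t}f(t)dt=(L+i\omega)^{-1}q(i\omega),\qquad\|x\|_\omega^2=x^*(M_B+\omega)x,\qquad\mathcal X=\mathbb C^r\times\{0\}.$$
The argument of Céa's lemma yields
$$|E(i\omega)|\le\sqrt2\,\|x\|_\omega^2\qquad\text{for all }x\in\hat f+\mathcal X.\tag{6}$$
Indeed, let $\zeta\in\hat f+\mathcal X$ be the Galerkin error, for which the upper block of $(L+i\omega)\zeta$ vanishes. Then
$$E(i\omega)=q^\top\zeta=x^\top(L+i\omega)\zeta,\qquad \zeta^*(L+i\omega)\zeta=x^*(L+i\omega)\zeta.$$
In the norm induced by $L+\omega$, these identities give $|E|\le\|x\|\|\zeta\|$ and $\|\zeta\|\le\sqrt2\|x\|$. Since $L\preceq M_B$, (6) follows.

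To construct a good $x$, we put, for $\operatorname{Re}\gamma>0$,
$$w_\gamma=(\Sigma+\gamma)^{-1}\hat f,\qquad\alpha_\gamma=1-B^\top w_\gamma,\qquad\beta_\gamma=e^{-i\omega T}-F^\top w_\gamma .$$
Multiply $(L+i\omega)(\Sigma+\gamma)w_\gamma=q$ by $w_\gamma^*$, take real parts and use the Lyapunov equation. The result is
$$2\operatorname{Re}\gamma\;w_\gamma^*Lw_\gamma-2\omega\operatorname{Im}\gamma\;\|w_\gamma\|_2^2=|\beta_\gamma|^2-|\alpha_\gamma|^2 .\tag{7}$$
In particular, $|\alpha_t|\le|\beta_t|$ for $t>0$. By (3), row $k$ of $(L+i\omega)\hat f=q$ reads $i\omega\hat f_k=b_k\alpha_{\sigma_k}-d_k\beta_{\sigma_k}$. Therefore
$$\omega|\hat f_k|\le2b_k|\beta_{\sigma_k}|.\tag{8}$$

The next lemma uses the alternating signs of the $d_k$. It is the reason why no gap condition is needed.

**Lemma 2.2.** *For $\eta>0$ let $\mu_\eta=\delta_\eta+\eta(t+\eta)^{-2}dt$ on $(0,\infty)$, where $\delta_\eta$ is the point mass, and let $W_\eta(\omega)=\int|\beta_t|^2d\mu_\eta(t)$. Then $\eta\|w_\eta\|_\omega^2\lesssim W_\eta(\omega)$.*

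*Proof.* The Cauchy matrix $M_B$ has positive minors, so $M_B^{-1}$ has the sign pattern $(-1)^{j+k}$. By Lemma 2.1, so has $M_F$. Taking absolute values entrywise, $|M_B^{-1}||M_F|$ is thus similar to $M_B^{-1}M_F$, whose spectral radius is at most $1$ by (3).

For a diagonal unitary $D$, the matrix $M_B^{-1}D^*M_FD$ is dominated entrywise by $|M_B^{-1}||M_F|$. Its spectral radius is therefore at most $1$, which means $D^*M_FD\preceq M_B$. Write $w=w_\eta$ and $c_k=d_kw_k$. A suitable choice of $D$ gives
$$\sum_{j,k}\frac{|c_j||c_k|}{\sigma_j+\sigma_k}\le w^*Lw+w^*M_Fw.\tag{9}$$

Let $\psi(\xi)=\sum_kc_k\sigma_k^{-1/2+i\xi}$ and $\varphi(\gamma)=\sum_kc_k/(\gamma+\sigma_k)$. With $a=\log(\sigma_j/\sigma_k)$ we have
$$\frac{2\sqrt{\sigma_j\sigma_k}}{\sigma_j+\sigma_k}=\operatorname{sech}\frac a2=\int_{\mathbb R}\frac{e^{ia\xi}}{\cosh\pi\xi}d\xi .$$
This formula, its second derivative in $a$, and $|\operatorname{sech}''|\le\operatorname{sech}$ show that
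$$w^*M_Fw=\frac12\int\frac{|\psi|^2}{\cosh\pi\xi}d\xi,\qquad\frac12\int\frac{4\xi^2|\psi|^2}{\cosh\pi\xi}d\xi\le\sum_{j,k}\frac{|c_j||c_k|}{\sigma_j+\sigma_k}.$$
Moreover, $\int_0^\infty t^{-1/2+i\xi}\varphi(t)dt=\pi\psi(\xi)/\cosh\pi\xi$, and $(2-4\xi^2)\cosh\pi\xi\le2\cosh(\pi/\sqrt2)<3\pi$. By (9) and Plancherel's theorem for the Mellin transform,
$$w^*M_Fw-w^*Lw\le\frac12\int\frac{(2-4\xi^2)|\psi|^2}{\cosh\pi\xi}d\xi\le\frac{3\pi}2\int\frac{|\psi|^2}{\cosh^2\pi\xi}d\xi=3\int_0^\infty|\varphi(t)|^2dt .\tag{10}$$

The function $\varphi$ is the Laplace transform of $\sum_kc_ke^{-\sigma_kt}$, whose squared $L^2$ norm is $w^*M_Fw$. Together with the resolvent identity, this gives
$$|\varphi(\gamma)|^2\le\frac{w^*M_Fw}{2\operatorname{Re}\gamma},\qquad\varphi(\gamma)=\frac{\beta_\gamma-\beta_\eta}{\gamma-\eta}.\tag{11}$$
By the first formula, the range $|t-\eta|\le\eta/7$ contributes at most $\frac32\log\frac43\,w^*M_Fw\le\frac12w^*M_Fw$ to the right side of (10). By the second, the remaining range contributes $\lesssim W_\eta/\eta$. Since $2\eta\,w^*Lw\le|\beta_\eta|^2$ by (7), we obtain $\eta\,w^*M_Fw\lesssim W_\eta$ and then $\eta\,w^*M_Bw\lesssim W_\eta$.

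Finally take $\gamma=(1-i)\eta$. Then (11) gives $|\beta_\gamma|^2\lesssim W_\eta$, and (7) gives $\omega\eta\|w\|_2^2\le2\omega\eta\|w_\gamma\|_2^2\le|\beta_\gamma|^2$. ∎

It remains to bound $\beta_t$ for $t>0$. We will write it as an average of simpler functions. For a set $\mathcal S$ of $N$ positive numbers, let $\Pi_{\mathcal S}$ be the orthogonal projection of $L^2(0,T)$ onto $\operatorname{span}\{e^{-\lambda t}:\lambda\in\mathcal S\}$, and put
$$R_{\mathcal S}(s)=\big[(I-\Pi_{\mathcal S})e^{-s\,\cdot}\big](T),\qquad\rho_{\mathcal S}(\omega)=|R_{\mathcal S}(i\omega)|^2 .$$

**Lemma 2.3.** *If $N\ge1$, there is $v\in(0,3N/T]$ such that, for all $\omega>0$,*
$$\rho_{\mathcal S}(\omega)\lesssim\min\big\{N^{1/3},\ 1+|1-\omega^2/v^2|^{-1/2}\big\}.$$

The function $R_{\mathcal S}$ is a remainder in rational interpolation of the exponential. Asymptotics for such remainders are known under growth restrictions on the nodes [3], but we need uniformity over all $\mathcal S$. The proof combines Darboux–Crum transformations [4] with a differential equation in $\omega$, in the spirit of the estimates of Bonan and Clark for orthogonal polynomials [2].

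*Proof.* The notation of this proof is local. Write $\mathcal S=\{\lambda_1,\dots,\lambda_N\}$, in any order. Primes denote derivatives in a variable $x>0$.

*Step 1: comparison.* Let $V\ge0$ be smooth and nonincreasing on $(0,\infty)$. Suppose $\phi_z\in C^1[0,\infty)$ solves $\phi''=(V+z)\phi$, vanishes at $0$ and is positive near $0$. Put $m_z=\phi_z'/\phi_z$. If $z\ge-V(x)$, then $\phi_z$ is convex and increasing on $(0,x]$. Integrating $(\phi'^2)'=(V+z)(\phi^2)'$ gives
$$m_z(x)\ge\sqrt{V(x)+z}.\tag{12}$$
For $z>\tilde z\ge-V(x)$,
$$0\le m_z-m_{\tilde z}=\frac{z-\tilde z}{\phi_z\phi_{\tilde z}}\int_0^x\phi_z\phi_{\tilde z}\le\sqrt{z-\tilde z}.\tag{13}$$
The equality is the Wronskian identity. The last bound holds because $d=m_z-m_{\tilde z}$ satisfies $d(0+)=0$ and $d'\le z-\tilde z-d^2$.

For $z=\lambda^2$ with $\lambda\ge0$, the second solution $\chi=\phi_z\int_x^\infty\phi_z^{-2}$ is positive, convex and at most $1/\phi_z'$. Hence it is nonincreasing, with $\chi'\to0$ and $\lambda\chi\to0$ at infinity. Put $\tilde m_z=-\chi'/\chi$. Integrating $(\chi'^2)'=(V+z)(\chi^2)'$ over $(x,\infty)$ gives
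$$\lambda\le\tilde m_z\le\sqrt{V+z}\le m_z.\tag{14}$$
The product $g=\phi_z\chi=1/(m_z+\tilde m_z)$ therefore satisfies
$$g'=g(m_z-\tilde m_z)\ge0,\qquad|g''|=2g\,|V+z-m_z\tilde m_z|\le2\sqrt{V+z}\;g'.\tag{15}$$

*Step 2: a monotone potential.* Start with $V_0=0$ and $\phi^0_z=\sinh(\sqrt z\,x)/\sqrt z$. Define
$$\psi_k=\phi^{k-1}_{\lambda_k^2},\quad w_k=\frac{\psi_k'}{\psi_k},\quad V_k=V_{k-1}-2w_k',\quad\phi_z^k=\frac{(\partial_x-w_k)\phi_z^{k-1}}{z-\lambda_k^2}=\frac1{\psi_k}\int_0^x\psi_k\phi_z^{k-1}.$$
The operator $\partial_x-w_k$ maps solutions for $V_{k-1}$ to solutions for $V_k$. By the integral formula, $\phi_z^k$ is positive for $z\ge0$ and is analytic at $x=0$, with leading term $x^{k+1}/(2k+1)!!$. Thus $x^2V_k\to k(k+1)$ as $x\to0$.

The product $\mathcal D=(\partial_x-w_N)\cdots(\partial_x-w_1)$ is the monic operator of order $N$ that annihilates all $\sinh\lambda_jx$. Hence $\mathcal D$, $\phi^N_z$ and $V:=V_N$ do not depend on the order of the $\lambda_j$.

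We show by induction that $V$ is nonnegative and nonincreasing. Assume this for all sets of $N-1$ exponents. By (12), $w_N'=V_{N-1}+\lambda_N^2-w_N^2\le0$, so $V\ge0$. Put $g_N=\psi_N^{-2}\int_0^x\psi_N^2$. Since $\psi_N^2=\int_0^x2w_N\psi_N^2$ and $w_N$ is nonincreasing,
$$g_N'=1-2w_Ng_N\ge0.$$
By (13), $\partial_{\lambda_N}w_N=2\lambda_Ng_N$. Define $g_j$ in the same way with $\lambda_j$ placed last, so that $\partial_{\lambda_j}V=-4\lambda_jg_j'$. Differentiating the scaling relation $V(x;\lambda)=c^2V(cx;\lambda/c)$ at $c=1$ gives
$$(x^2V)'=-4x\sum_j\lambda_j^2g_j'\le0 .$$
This completes the induction and shows $V\le N(N+1)/x^2$. By analyticity, $V>0$.

From now on, Step 1 is applied to $V$ and $\phi_z=\phi_z^N$. For $z=\lambda_N^2$ one finds $\chi=1/\psi_N$. So each $g_j$ is the function $g$ of Step 1 for $z=\lambda_j^2$. Let $g_0$ be the one for $z=0$.

*Step 3: a formula for $\rho_{\mathcal S}$.* Put
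$$U(x,\omega)=\frac{(-1)^N\mathcal D\sin\omega x}{\prod_j(\omega^2+\lambda_j^2)^{1/2}}=\omega\prod_j(\omega^2+\lambda_j^2)^{1/2}\,\phi_{-\omega^2}(x).$$
As $x\to\infty$, monotonicity and the equation $w_k'=V_{k-1}+\lambda_k^2-w_k^2$ give inductively $w_k\to\lambda_k$ and $V_k\to0$. For $z=-\omega^2\le0$, the $k$th transformation therefore sends a bounded pair $(\phi,\phi')$ to $(\phi'-\lambda_k\phi,\,-\omega^2\phi-\lambda_k\phi')+o(1)$. It follows that
$$\omega^2U^2+U'^2\to\omega^2,\qquad\mathcal D1\to\prod_j(-\lambda_j).\tag{16}$$
Thus $\mathcal D1$ is a multiple of $\chi$ for $z=0$, and $(\partial_x+\tilde m_0)\mathcal D1=0$.

Consequently, $\mathcal De^{sx}$ and $s^{-1}(\partial_x+\tilde m_0)\mathcal De^{sx}$ both equal $e^{sx}$ times a monic polynomial of degree $N$ in $s$. At $x=T/2$, the function
$$(-1)^Ne^{-sx}\big[s^{-1}(\partial_x+\tilde m_0)-1\big]\mathcal D\sinh sx$$
therefore has the form $p_1(s)e^{-sT}+p_2(s)$, with $p_1$ monic of degree $N$ and $\deg p_2<N$. It vanishes at all $\pm\lambda_j$.

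The function $R_{\mathcal S}(s)\prod_j(s+\lambda_j)$ has the same properties. Indeed, $R_{\mathcal S}(\lambda_j)=0$, and $R_{\mathcal S}(s)-e^{-sT}$ is a linear combination of the entire functions $(1-e^{-(s+\lambda_j)T})/(s+\lambda_j)$. The difference of the two functions is a real exponential polynomial with at most $2N$ terms and $2N$ real zeros, so it vanishes. Hence, at $x=T/2$,
$$\rho_{\mathcal S}(\omega)=U^2+\omega^{-2}(U'+\tilde m_0U)^2.\tag{17}$$

*Step 4: an equation in $\omega$.* Let $\check U$ be the function $U$ for $\lambda_1,\dots,\lambda_{N-1}$, and let $\varrho=(\omega^2+\lambda_N^2)^{1/2}$. Then $\varrho U=-(\partial_x-w_N)\check U$ and $\varrho\check U=(\partial_x+w_N)U$. Differentiate the first relation in $\lambda_N$ and use symmetry in the exponents to obtain
$$\partial_{\lambda_j}U=\frac{\lambda_j(2g_jU'-g_j'U)}{\omega^2+\lambda_j^2}.$$
Since $U$ is invariant under $(x,\omega,\lambda)\mapsto(cx,\omega/c,\lambda/c)$, it follows that
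$$\omega\,\partial_\omega U=GU'+\tfrac12(1-G')U,\qquad G=x-\sum_{j=1}^N\frac{2\lambda_j^2g_j}{\omega^2+\lambda_j^2}.\tag{18}$$

Divide by $\omega$ and let $\omega\to0$. This shows that $G_0=x-2\sum_{j\ge1}g_j$ solves $G_0'=2m_0G_0-1$. So does $g_0$, and hence $G_0-g_0$ is a multiple of $\phi_0^2$. All $g_j$, including $g_0\le1/m_0$, are at most $x$, whereas $\phi_0^2$ grows at least quadratically. Therefore $G_0=g_0$, that is,
$$x=g_0+2\sum_{j\ge1}g_j,\qquad G=g_0+\sum_{j\ge1}\frac{2\omega^2g_j}{\omega^2+\lambda_j^2}.\tag{19}$$
Using (15) and $\omega^2\sqrt{V+\lambda^2}/(\omega^2+\lambda^2)\le\max\{\omega,\sqrt V\}$, we get
$$0<G\le x,\quad0\le G'\le1,\quad0\le\omega\,\partial_\omega G\le2G,\quad|G''|\le2\max\{\omega,\sqrt V\}.\tag{20}$$

*Step 5: estimates.* Evaluate at $x=T/2$ and put $v=\sqrt{V(T/2)}\le3N/T$ and $Z=U'/v$. By (14) and (17),
$$\rho_{\mathcal S}\le U^2+(v/\omega)^2(|U|+|Z|)^2.\tag{21}$$

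(a) *Let $\omega\ge2v$.* The function $(\omega^2-V)U^2+U'^2$ has $x$-derivative $-V'U^2\ge0$, so it is at most $\omega^2$ by (16). Hence $\rho_{\mathcal S}\lesssim1$. Also $|U|,|Z|\le2$ at $\omega=2v$.

(b) *Let $v/2\le\omega\le2v$.* Put $y=\omega^2/v^2-1\in[-\frac34,3]$, and denote $d/dy$ by a dot. Equation (18) and its $x$-derivative become
$$\dot U=KZ+c_1U,\qquad\dot Z=-KyU+c_2Z+c_3U,$$
where
$$(K,c_1,c_2,c_3)=\frac{(2vG,\ 1-G',\ 1+G',\ -G''/v)}{4(1+y)}.$$
By (20), $|c_i|\lesssim1$, $c_1,c_2\ge0$ and $|\dot K|\lesssim K$. So $K\asymp K_0:=\min K\lesssim N$. By (21), it suffices to prove
$$U^2\lesssim\min\{N^{1/3},|y|^{-1/2}\},\qquad Z^2\lesssim1.\tag{22}$$
If $K_0\le1$, this follows from (a) and Gronwall's lemma. Otherwise let $y_0=K_0^{-2/3}$.

On $[y_0,3]$ put
$$I=y^{1/2}U^2+y^{-1/2}Z^2,\qquad J=I+\frac{UZ}{2Ky^{3/2}}.$$
Then $|J-I|\le I/4$. The differential equations give
$$\dot I=\frac{yU^2-Z^2}{2y^{3/2}}+O(y^{-1/2}I),\qquad\frac d{dy}(UZ)=K(Z^2-yU^2)+O(y^{-1/2}I).$$
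The main terms cancel in $\dot J$, leaving $|\dot J|\lesssim(y^{-1/2}+K_0^{-1}y^{-5/2})J$. This coefficient has a bounded integral over $[y_0,3]$, so $I\lesssim1$.

On $[0,y_0]$, the function $I_0=y_0^{1/2}U^2+y_0^{-1/2}Z^2$ satisfies $|\dot I_0|\lesssim I_0/y_0$, so $I_0\lesssim1$. This proves (22) for $y\ge0$.

For $y\le0$ we have $U>0$ and, by (12), $Z\ge|y|^{1/2}U$. Thus $\dot U\ge K_0|y|^{1/2}U$, and
$$U(y)^2\lesssim K_0^{1/3}\exp(-\tfrac43K_0|y|^{3/2})\lesssim\min\{K_0^{1/3},|y|^{-1/2}\}.$$
Since $\dot Z\ge c_3U$, we also get $0\le Z(y)\lesssim Z(0)+\int_y^0U\lesssim1$.

(c) *Let $\omega\le v/2$*, and put $m=U'/U$. By (12) and (13), $m_0\ge v$ and $m_0/2\le m_0-\omega\le m\le m_0$. For $j\ge1$, (13)–(15) give $g_j'/g_j\le m_0\le2m$. So the terms with $j\ge1$ in (19) contribute nonnegatively to $Gm-G'/2$, and (18) yields
$$\omega\,\partial_\omega\log U\ge\tfrac12+g_0m-\tfrac12g_0'=1-g_0(m_0-m)\ge1-\omega/v .$$
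Hence $U(\omega)\lesssim(\omega/v)U(v/2)$. The same holds for $Z=mU/v$, because $m\asymp m_0$. Now (21) and (22) give $\rho_{\mathcal S}\lesssim1$. ∎

**Lemma 2.4.** *For all $t,\omega,\Omega>0$,*
$$|\beta_t|^2\lesssim(r+\tau/t)^{1/3},\tag{23}$$
$$\frac1\Omega\int_\Omega^{2\Omega}|\beta_t|^2d\omega\lesssim1,\tag{24}$$
$$\frac1\Omega\int_\Omega^{2\Omega}|\beta_t|^4d\omega\lesssim\log(1+r)+(\tau/t)^{1/2}(1+\Omega T)^{-1/3}.\tag{25}$$

*Proof.* We use the determinantal averaging identity of Mutný, Dereziński and Krause [10, Theorem 1], whose short proof we include. Work in the basis of (4). Draw a subset $\mathcal S$ of the eigenvalues of $L$ with probability $t^{n-|\mathcal S|}\det P_{\mathcal S}/\det(P_T+t)$, where $P_{\mathcal S}$ is the corresponding principal submatrix. Expansion in $t$ and Schur's determinant formula give
$$\det(P_T+t)\,\beta_t=\det\begin{pmatrix}P_T+t&\hat f\\F^\top&e^{-i\omega T}\end{pmatrix}=\sum_{\mathcal S}t^{n-|\mathcal S|}\det P_{\mathcal S}\;R_{\mathcal S}(i\omega).$$
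So $\beta_t=\mathbb E R_{\mathcal S}(i\omega)$. By Jensen's inequality, $|\beta_t|^2\le\mathbb E\rho_{\mathcal S}$ and $|\beta_t|^4\le\mathbb E\rho_{\mathcal S}^2$.

The generating function of $N=|\mathcal S|$ is $\prod_k(t+z\sigma_k)/(t+\sigma_k)$. Thus $N$ is distributed as a sum of independent Bernoulli variables with means $\sigma_k/(t+\sigma_k)$. If $Y$ is the sum of those with $k>r$, then $N\le r+Y$ and $\mathbb EY\le\tau/t$.

Lemma 2.3 and $\rho_\emptyset=1$ now give (23) and (24). They also give
$$\frac1\Omega\int_\Omega^{2\Omega}\rho_{\mathcal S}^2\,d\omega\lesssim1+\log(1+N)\,\mathbf 1_{\{\Omega T\le6N\}},$$
because $\rho_{\mathcal S}\lesssim1$ outside $[v/2,2v]$. If $Y\le r$, the right side is $\lesssim\log(1+r)$. If $Y>r$, its second term is $\lesssim Y^{1/6}\big(Y/(1+\Omega T)\big)^{1/3}$. Taking expectations proves (25). ∎

We first bound the induced error.

**Theorem 2.5.** *For every minimal system satisfying (S), every $T>0$ and $1\le r<n$,*
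$$\|y-y_r\|_{L^2(0,T)}\lesssim r^{1/3}(\sigma_{r+1}+\dots+\sigma_n)\,\|u\|_{L^2(0,T)}.$$

*Proof.* Since $\Sigma(M_B+\omega)+(M_B+\omega)\Sigma=BB^\top+2\omega\Sigma$, the operator $\Sigma$ has a positive semidefinite Hermitian part in the inner product of $\|\cdot\|_\omega$. It also leaves $\mathcal X$ invariant. Its compression $X$ to the orthogonal complement of $\mathcal X$ in this inner product thus has eigenvalues $\sigma_{r+1},\dots,\sigma_n$, and $\operatorname{Re}X\succeq0$. Consequently,
$$\|X\|^2\le\|X\|_F^2=2\|\operatorname{Re}X\|_F^2-\operatorname{tr}X^2\le2(\operatorname{tr}\operatorname{Re}X)^2=2\tau^2 .$$
The distance from $\hat f=(\Sigma+\tau)w_\tau$ to $\mathcal X$ is therefore at most $(1+\sqrt2)\tau\|w_\tau\|_\omega$. By (6) and Lemma 2.2,
$$|E(i\omega)|\lesssim\tau W_\tau(\omega).\tag{26}$$
Integrating (23) against $\mu_\tau$ gives $W_\tau\lesssim r^{1/3}$, and (5) completes the proof. ∎

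For the $\mathcal H_2$-type error we let the parameter $\eta$ depend on the frequency. This gives the main result.

**Theorem 2.6.** *For every minimal system satisfying (S), every $T>0$ and $1\le r<n$,*
$$\epsilon^2\lesssim\log(1+r)\operatorname{tr}(\Sigma_2B_2B_2^\top).$$
*In particular,*
$$\max_{t\in[0,T]}|y(t)-y_r(t)|\lesssim\Big(\log(1+r)\sum_{k>r}\sigma_kb_k^2\Big)^{1/2}\|u\|_{L^2(0,T)}.$$

*Proof.* *Step 1: a pointwise bound.* For $\eta>0$ put
$$\kappa_k=\frac{\sigma_k}{\sigma_k+\eta},\qquad\mathcal K=\operatorname{diag}(\kappa_k),\qquad a(\eta)=\sum_{k>r}\kappa_k^2b_k^2 .$$
Suppose that $a(\eta)\le\eta\omega$. As $\Sigma$ has a positive semidefinite Hermitian part, $\mathcal K$ is a contraction for $\|\cdot\|_\omega$. Moreover,
$$\hat f=(I+\mathcal K+\mathcal K^2)\eta w_\eta+\mathcal K^3\hat f.$$
Let $\xi$ be $\mathcal K^3\hat f$ with its first $r$ entries set to zero. By (6) and Lemma 2.2, $|E(i\omega)|\lesssim\eta W_\eta+\|\xi\|_\omega^2$.

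Use $\sigma_j+\sigma_k\ge2\sqrt{\sigma_j\sigma_k}$, then (8) and $\sigma_k\ge\kappa_k\eta$, and finally the Cauchy–Schwarz inequality:
$$\begin{aligned}\|\xi\|_\omega^2&\le\frac2{\omega^2\eta}\Big(\sum_{k>r}\kappa_k^{5/2}b_k^2|\beta_{\sigma_k}|\Big)^2+\frac4\omega\sum_{k>r}\kappa_k^6b_k^2|\beta_{\sigma_k}|^2\\&\le\frac{6\eta}{a(\eta)}\sum_{k>r}\kappa_k^3b_k^2|\beta_{\sigma_k}|^2 .\end{aligned}$$
Hence
$$|E(i\omega)|\lesssim\eta\int|\beta_t|^2d\tilde\mu_\eta(t),\qquad\tilde\mu_\eta=\mu_\eta+\sum_{k>r}\frac{\kappa_k^3b_k^2}{a(\eta)}\delta_{\sigma_k}.\tag{27}$$
The measure $\tilde\mu_\eta$ does not depend on $\omega$. Since $\kappa_k\sqrt{\eta/\sigma_k}\le1$, it satisfies $\int(1+\sqrt{\eta/t})\,d\tilde\mu_\eta\lesssim1$.

*Step 2: integration.* Let $\eta_*(\omega)$ be the unique solution of $a(\eta)=\eta\omega$. It decreases in $\omega$, and the layer-cake formula gives
$$\int_0^\infty\eta_*(\omega)^2d\omega=2\int_0^\infty a(\eta)d\eta=2\Theta .$$
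For $j\ge0$ let $\Omega_j=2^j/T$ and $\eta_j=\max\{\eta_*(\Omega_j),2^{-2j/3}\tau\}$. On $[\Omega_j,2\Omega_j]$ we may use (27) with $\eta=\eta_j$. Since $(\tau/\eta_j)^{1/2}2^{-j/3}\le1$, the Cauchy–Schwarz inequality and (25) give
$$\int_{\Omega_j}^{2\Omega_j}|E|^2d\omega\lesssim\log(1+r)\,\Omega_j\eta_j^2 .$$
Also $\sum_j\Omega_j\eta_j^2\lesssim\Theta+\tau^2/T$. On $(0,1/T]$ we use (26) and sum (25) over dyadic intervals. This gives $\int_0^{1/T}|E|^2\lesssim\log(1+r)\tau^2/T$. By (5),
$$\epsilon^2\lesssim\log(1+r)\,(\Theta+\tau^2/T).$$

*Step 3: $\tau^2\lesssim T\Theta$.* The functions $v_k=f_k/\sqrt{\sigma_k}$ are real and orthonormal in $L^2(0,T)$. So $\int_0^\infty|\hat v_k|^2d\omega=\pi$ and $\sum_k|\hat v_k|^2\le T$.

Let $\mathcal I_\eta=\{k>r:\eta\le\sigma_k<2\eta\}$. For $k\in\mathcal I_\eta$ we have $b_k^2/\sigma_k\le\Theta/\eta^2$. Thus (8) and (24) give
$$\int_\Lambda^\infty|\hat v_k|^2d\omega\lesssim\frac{\Theta}{\eta^2\Lambda}.$$
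The left side is at most $1$ for $\Lambda=c\,\Theta/\eta^2$, with a large absolute constant $c$. By Lemma 2.2,
$$\sum_{k\in\mathcal I_\eta}|\hat v_k|^2\lesssim\eta\|w_\eta\|_2^2\lesssim W_\eta/\omega.$$
Using (24) once more, we find
$$|\mathcal I_\eta|\lesssim\int_0^\Lambda\min\{T,W_\eta/\omega\}\,d\omega\lesssim\log(1+cT\Theta/\eta^2).$$
Therefore $\tau\lesssim\sum_{\eta\in2^{\mathbb Z}}\eta\log(1+cT\Theta/\eta^2)\lesssim\sqrt{T\Theta}$. The output bound follows from the Cauchy–Schwarz inequality, as in [16]. ∎

## 3 Practical Considerations

Evaluating $\epsilon$ as in [16] requires a Lyapunov equation and a Sylvester equation for each candidate $r$. The quantity in Theorem 2.6 requires neither, since
$$\Theta=CP_TC^\top-\sum_{k\le r}\sigma_kb_k^2 .$$
It is available for all $r$ after one eigendecomposition of $P_T$. As $\Theta\le\sigma_{r+1}CB$, we also have under (S)
$$\epsilon^2\lesssim\log(1+r)\,CB\,\sigma_{r+1}.$$
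For this class, the use of the singular values to select $r$, proposed in [16], is thus justified on every horizon.

We have not computed the absolute constants. A numerical certificate for the chosen $r$ should therefore still come from the formula in [16]. Likewise, (2) remains preferable when $c_T$ is close to $1$.

The theorems extend to $M\dot x=Ax+Bu$, $y=B^\top x$, with $M=M^\top\succ0$, $A=A^\top\prec0$ and scalar $u$, by passing to the state $M^{1/2}x$. This covers finite element models of diffusion with one collocated input and output. Unreachable states of a symmetric system are also unobservable and may be removed first.

## 4 Examples

The first example is a slow system, for which the truncated mode tends to a Legendre polynomial.

**Theorem 4.1.** *For every $r\ge1$ and $T>0$ there is a minimal system of order $n=r+1$ satisfying (S) for which*
$$\epsilon^2\gtrsim\log(1+r)\,\Theta\qquad\text{and}\qquad\Gamma\gtrsim r^{1/3}\tau .$$

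*Proof.* Both ratios are invariant under rescaling time, so let $T=1$. Take $A=-\delta\operatorname{diag}(1,\dots,n)$ and $B=(1,\dots,1)^\top$, and let $\delta\to0$.

The functions
$$p_l(t)=e^{-\delta t}\big((1-e^{-\delta t})/\delta\big)^l,\qquad 0\le l\le r,$$
span the same space as the $e^{-\delta jt}$, $1\le j\le n$, and converge to $t^l$ in $C^1[0,1]$. Testing $P_T$ with the coefficient vector of $\delta^rp_r$ shows $\sigma_n=O(\delta^{2r})$. For $v_n=f_n/\sqrt{\sigma_n}$, the eigenvalue equation gives $|\langle v_n,e^{-\delta jt}\rangle|\le\sqrt{\sigma_n}$. Hence $\langle v_n,p_l\rangle=O(\delta^{r-l})$.

It follows that $v_n$ converges in $C^1$ to the normalized Legendre polynomial $\ell$ of degree $r$ on $[0,1]$, with $\ell(0)=\sqrt{2r+1}$. In particular, $\tau=\sigma_n$ and $\Theta/\sigma_n^2\to2r+1$.

Block elimination in balanced coordinates gives
$$h-h_r=(f_n*f_n)'-A_{22}\,f_n*f_n-(A_{21}e^{A_{11}\cdot}A_{12})*f_n*f_n .$$
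So $(h-h_r)/\sigma_n$ converges uniformly on $[0,1)$ to $e_0=(\ell*\ell)'$. Extend $\ell$ by zero and put $\nu=r+\frac12$. Since $\ell(1-t)=\pm\ell(t)$, the function $k(t)=e_0(1-t)$ is, up to sign, the derivative of the autocorrelation of $\ell$. It is odd and supported in $[-1,1]$. By [11, §10.54], its Fourier transform is $\pm i\Phi$, where
$$\Phi(\omega)=\omega|\hat\ell(\omega)|^2=2\pi\nu\operatorname{sgn}(\omega)J_\nu(|\omega|/2)^2$$
and $J_\nu$ is the Bessel function. Plancherel's theorem yields
$$\lim_{\delta\to0}\frac{\epsilon^2}\Theta=2\pi\nu\int_0^\infty J_\nu(x)^4dx .$$

We use two consequences of the uniform asymptotics of $J_\nu$ as $\nu\to\infty$ [11, §§10.19–10.20]. First, uniformly on $\nu+\nu^{1/2}\le x\le2\nu$,
$$J_\nu(x)=\sqrt{2/\pi}\,(x^2-\nu^2)^{-1/4}\big(\cos(\vartheta-\tfrac\pi4)+o(1)\big),\qquad\vartheta=\sqrt{x^2-\nu^2}-\nu\arccos\frac\nu x .$$
On this range $dx/(x^2-\nu^2)\asymp d\vartheta/(\nu\vartheta)$, and $\vartheta$ runs from order $\nu^{1/4}$ to order $\nu$. Hence $\nu\int J_\nu^4\gtrsim\log\nu$ for large $r$.

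Second, $\nu^{1/3}J_\nu(\nu+a\nu^{1/3})\to2^{1/3}\operatorname{Ai}(-2^{1/3}a)$ uniformly for $a\in[0,1]$. Thus the mean oscillation of $\Phi$ on $[2\nu,2\nu+2\nu^{1/3}]$ is $\gtrsim\nu^{1/3}$ for large $r$.

After reversing the output time, convolution with $e_0$ on $L^2(0,1)$ becomes the Hankel operator with kernel $k(t+s)$. By the theorems of Nehari and Fefferman, a Hankel operator with a bounded real symbol has norm comparable to the BMO seminorm of that symbol [12, Ch. 1]. So $\lim_{\delta\to0}\Gamma/\tau\gtrsim\nu^{1/3}$ for large $r$.

For the finitely many remaining $r$, both limits are positive. Choosing $\delta$ small completes the proof. ∎

For this family, $F^\top\Sigma^{-1}F$ tends to the value at $(1,1)$ of the reproducing kernel of the polynomials of degree at most $r$, which is $(r+1)^2$. The factor $c_T$ in (2) therefore tends to $e^{(r+1)^2/2}$, while the true ratio $\Gamma/\tau$ has order $r^{1/3}$.

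**Remark.** Theorem 2.6 is false for general stable systems. Let $h(t)=e^{-t}\cos\omega t$, $n=2$ and $r=1$, and let $\omega\to\infty$ with $\omega T\in\pi\mathbb N$. The time-limited singular values are the moduli of the nonzero eigenvalues of the kernel
$$h(t+s)=h(t)h(s)-g(t)g(s),\qquad g(t)=e^{-t}\sin\omega t,$$
on $L^2(0,T)$. The functions $h$ and $g$ become orthogonal, with equal positive limiting norms, so the eigenfunctions approach multiples of $h$ and $g$. The trace $\int_0^Te^{-2t}\cos2\omega t\,dt$ is positive. Hence the truncated eigenfunction $v_2$ is the one near $g$, and $\Theta=\langle h,v_2\rangle^2\to0$. But $h_r$ does not change sign, so $\epsilon$ stays bounded away from zero.

## 5 Conclusion

For stable symmetric SISO systems, the truncated data control the error of TLBT on every horizon. Over this class, the worst-case ratio $\epsilon^2/\Theta$ has order exactly $\log(1+r)$, and the worst-case ratio $\Gamma/\tau$ has order exactly $r^{1/3}$. The proofs of Lemmas 2.1–2.3 rely on the input being scalar. We leave open whether the same orders hold for symmetric systems with several inputs.
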